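\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}{Example}
\renewcommand{\theexm}{A.\arabic{exm}}

\begin{document}

\title[Lyapunov functions for quasi-compact evolution families]{Quadratic Lyapunov functions for uniformly stable quasi-compact evolution families and integral ISS under saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that an evolution family on a Hilbert space which is uniformly stable, is uniformly quasi-compact and obeys an energy estimate has a coercive quadratic Lyapunov function that dissipates uniformly outside a moving subspace of bounded dimension. The three assumptions are also necessary. Exponential stability, periodicity and spectral gaps are not required. Without the energy estimate we obtain Datko's theorem modulo finitely many dimensions. Under the three assumptions, a system with a bounded input operator and finitely many controls is stabilizable if and only if a saturated linear feedback makes it integral input-to-state stable. The theory applies to linear parabolic equations with a fixed, compactly embedded form domain and to linear equations with one constant delay, both with bounded measurable coefficients. For these, every valid exponential bound is certified, with no loss in the rate, by a finite-rank correction of the usual energy.
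\end{abstract}

\maketitle

\section*{Introduction}

Input-to-state stability (ISS) \cite{Son89} and integral input-to-state stability (iISS) \cite{Son98} are usually verified by Lyapunov functions. For a linear system in a Hilbert space the most useful ones are quadratic, $V(t,x)=\langle P(t)x,x\rangle$, and coercive. They dominate the norm of the state, and their gradients are linear feedback laws.

This matters most when the open loop is stable but not exponentially stable, which is the classical setting of stabilization with saturated actuators. For time-invariant ordinary differential equations of this kind, ISS and iISS under saturated feedback were established in \cite{LCS96,ACCG16}. Infinite-dimensional results such as \cite{Sle89,MCP20} start from a contraction semigroup, so the quadratic Lyapunov function is part of the hypotheses.

\textbf{Time-varying infinite-dimensional systems.}
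Let $W(t,s)$ be the evolution family of $\dot x=A(t)x$. For uniformly exponentially stable $W$, Heni, Mironchenko, Wirth, Damak and Hammami \cite{HMWDH} show that Datko's integral \cite{Dat72}
\begin{equation}\label{eq:datko}
\int_t^\infty\|W(\tau,t)x\|^2\,d\tau
\end{equation}
is an ISS Lyapunov function. It is coercive if $A(\cdot)$ is bounded, or if $W$ has an exponential lower bound \cite[Theorems 4.3 and 5.2]{HMWDH}. Both conditions exclude parabolic and delay equations. If an energy estimate is available, coercivity can be restored by adding the energy to a large multiple of \eqref{eq:datko}. With exponential weights this reaches every decay rate strictly below the optimal one; see \cite[Proposition 3.7]{MR26} for semigroups. At the optimal rate, and for systems that are merely uniformly stable, the integral is not bounded by a multiple of $\|x\|^2$ and the method fails.

For semigroups the problem is that of similarity to a contraction semigroup \cite{MS23,OT25}. Boundedness is not sufficient \cite{Fog64,Pac69}. On the other hand, Sz.-Nagy \cite{SzN59} proved that a compact power-bounded operator is similar to a contraction. This can be seen by splitting off the finitely many eigenvalues on the unit circle, and the same argument treats periodic systems. A general time-varying parabolic system has no such splitting (Example~\ref{ex:split}).

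\textbf{Contribution.}
We prove that the conclusion of Sz.-Nagy's theorem nevertheless holds for arbitrary time dependence, provided that quasi-compactness is uniform in time (Theorem~\ref{thm:discrete}). This leads to three results.
\begin{itemize}
\item A uniformly stable family is uniformly quasi-compact if and only if \eqref{eq:datko} becomes bounded after removing a bounded number of time-dependent directions (Theorem~\ref{thm:datko}). All solutions are then at square-integrable distance from one moving finite-dimensional subspace.
\item If an energy estimate holds as well, there is a coercive quadratic Lyapunov function that dissipates in all the other directions, and conversely (Theorem~\ref{thm:main}). For parabolic equations with a compactly embedded form domain it is $\|x\|^2$ plus a form of bounded rank.
\item For these systems, with a bounded input operator and finitely many controls, stabilizability is equivalent to iISS under a saturated linear feedback (Theorem~\ref{thm:sat}).
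\end{itemize}
The proof bounds the best condition number $\kappa$ in the Lyapunov inequality by the number of singular values of size at least $1/\kappa$. After sampling at a step that itself depends on $\kappa$, this number is logarithmic in $\kappa$, and so $\kappa$ is bounded.

Section~\ref{sec:sys} contains the definitions. Section~\ref{sec:discrete} treats discrete time, and Section~\ref{sec:criteria} proves the Lyapunov criteria. Saturated feedback is studied in Section~\ref{sec:sat}, and parabolic and delay equations in Section~\ref{sec:ex}. Section~\ref{sec:concl} concludes. The Appendix shows that neither quasi-compactness nor the energy estimate can be omitted.

\textbf{Notation.}
Throughout, $X$ is a real Hilbert space and subspaces are closed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. The rank of a quadratic form is the rank of the self-adjoint operator representing it. $PC(\R_+,U)$ is the space of bounded, right-continuous, piecewise continuous functions, with norm $\|\cdot\|_\infty$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones, and $D^+$ is the upper right Dini derivative.

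An operator \emph{has norm at most $\theta$ up to codimension $n$} if its restriction to some subspace of codimension at most $n$ has norm at most $\theta$. Under composition the bounds $\theta$ multiply and the codimensions add.

\section{Time-varying linear systems}\label{sec:sys}

An \emph{evolution family} is a strongly continuous map $(t,s)\mapsto W(t,s)\in L(X)$, $t\ge s\ge0$, with $W(s,s)=I$ and $W(t,r)W(r,s)=W(t,s)$. The equation $\dot x=A(t)x+f(t)$ stands for
\begin{equation}\label{eq:mild}
x(t)=W(t,s)x(s)+\int_s^tW(t,\tau)f(\tau)\,d\tau .
\end{equation}
No property of the operators $A(t)$ is used.

\begin{dfn}
An evolution family $W$ is called
\begin{enumerate}
\item[(i)] \emph{uniformly stable} if $M:=\sup_{t\ge s}\|W(t,s)\|<\infty$;
\item[(ii)] \emph{uniformly exponentially stable} if $e^{\mu(t-s)}W(t,s)$ is uniformly stable for some $\mu>0$;
\item[(iii)] \emph{uniformly quasi-compact} if there are $T>0$, $\theta\in(0,1)$ and an integer $n\ge1$ such that $W(t+T,t)$ has norm at most $\theta$ up to codimension $n$ for every $t\ge0$.
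\end{enumerate}
\end{dfn}

The subspace in (iii) may depend on $t$ in any way.

\begin{dfn}
A \emph{quadratic function} is a continuous map $V:\R_+\times X\to\R$ of the form $V(t,x)=\langle P(t)x,x\rangle$, with $P(t)$ self-adjoint and $\sup_t\|P(t)\|<\infty$. It is \emph{coercive} if $V(t,x)\ge c\|x\|^2$ for some $c>0$ and all $t,x$. It has \emph{bounded rank} if the ranks of the $P(t)$ are bounded. Its Lie derivative is
\[
\dot V(t,x):=D^+V(\tau,W(\tau,t)x)\big|_{\tau=t}.
\]
We say that $W$ \emph{obeys an energy estimate} if $\dot Q_0(t,x)\le\omega\|x\|^2$ for some coercive quadratic function $Q_0$, some $\omega\ge0$ and all $t,x$.
\end{dfn}

An energy estimate allows exponential growth. It holds with $Q_0=\|x\|^2$ whenever $\|W(t,s)\|\le e^{\omega(t-s)/2}$.

\begin{dfn}
A \emph{finite-rank projection family} is a map $\Pi:\R_+\to L(X)$ whose values are projections of bounded norm and bounded rank, and which is strongly continuous on each interval $[t_j,t_{j+1})$ of a locally finite partition of $\R_+$.
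\end{dfn}

\begin{lem}\label{lem:force}
Let $V$ be a quadratic function, and let $x(\cdot)$ satisfy \eqref{eq:mild} with $f$ right-continuous and piecewise continuous. Then
\[
D^+V(t,x(t))=\dot V(t,x(t))+2\langle P(t)x(t),f(t)\rangle .
\]
\end{lem}

\begin{proof}
We have $x(t+h)=W(t+h,t)x(t)+hf_h$, where $f_h\to f(t)$ as $h\to0^+$. Expand $V(t+h,x(t+h))$ and use that $(t,x,y)\mapsto\langle P(t)x,y\rangle$ is continuous by polarization.
\end{proof}

\section{Lyapunov inequalities in discrete time}\label{sec:discrete}

We begin with an inequality of Hardy type. It is related to Muckenhoupt's inequality \cite{Muc72}, to the estimate of an impulse response by Hankel singular values \cite{BD87}, and to the matrix-weighted Hardy inequality \cite[Proposition 5.2]{Hardy26}. We need a version for the absolute value of a kernel.

\begin{lem}\label{lem:hardy}
Let $k_{ij}\ge0$ for $0\le i<j\le J$. Suppose that for each $0\le r<J$ there are nonnegative numbers $\alpha_i^r$, $\beta_j^r$ with
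\[
k_{ij}\le\alpha_i^r\beta_j^r\quad(i\le r<j),\qquad
\sum_{i\le r}(\alpha_i^r)^2\le\nu,\qquad\sum_{j>r}(\beta_j^r)^2\le\nu .
\]
Then $\sum_{i<j}k_{ij}g_if_j\le2\nu|g||f|$ for all $f,g\in\R_+^{J+1}$.
\end{lem}

\begin{proof}
Let $|f|=|g|=1$, and omit the terms with $g_if_j=0$. Divide $[0,1]$ into consecutive intervals $I_i$ of length $g_i^2$, and also into consecutive intervals $I'_j$ of length $f_j^2$. For $\rho\in[0,2]$ let $p_{ij}(\rho)$ be the length of $I_i\cap(\rho-I_j')$. Then
\[
\sum_jp_{ij}(\rho)\le g_i^2,\qquad\sum_ip_{ij}(\rho)\le f_j^2,\qquad\int_0^2p_{ij}(\rho)\,d\rho=g_i^2f_j^2 .
\]
Fix $\rho$ and consider the pairs $(i,j)$ with $i<j$ and $p_{ij}(\rho)>0$, if there are any. If $(i,j)$ and $(i',j')$ are two such pairs and $i<i'$, then $j\ge j'$. So all these pairs satisfy $i\le r<j$, where $r$ is the largest first index that occurs. By the Cauchy--Schwarz inequality,
\[
\sum_{i<j}\frac{k_{ij}\,p_{ij}(\rho)}{g_if_j}\le\sum_{i\le r<j}p_{ij}(\rho)\,\frac{\alpha_i^r}{g_i}\,\frac{\beta_j^r}{f_j}\le\nu .
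\]
Integration over $\rho\in[0,2]$ gives the claim.
\end{proof}

A \emph{chain} consists of finite-dimensional Hilbert spaces $X_0,\dots,X_J$ and linear maps $A_j:X_j\to X_{j+1}$, $0\le j<J$. Put $\Phi(j,i)=A_{j-1}\cdots A_i$ and $\Phi(i,i)=I$, and let $M\ge1$ bound all $\|\Phi(j,i)\|$. The \emph{constant} of the chain is the least $\kappa\ge1$ for which there are self-adjoint $P_j$ with
\begin{equation}\label{eq:LMI}
I\le P_j\le\kappa^2I,\qquad A_j^*P_{j+1}A_j\le P_j\qquad\text{for all }j.
\end{equation}
For large $\kappa$, the choice $P_J=2I$, $P_j=2I+A_j^*P_{j+1}A_j$ satisfies \eqref{eq:LMI} strictly. The least $\kappa$ exists by compactness.

For the powers of a single matrix, bounds on $\kappa$ in terms of $M$ and the dimension go back to Kreiss \cite{Kre62}; see \cite{Peaks26} for sharp ones. In the next lemma the dimension of the spaces plays no role. The proof combines semidefinite duality with a contractive realization of the kind used in \cite{DV98}.

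\begin{lem}\label{lem:dual}
If a chain has constant $\kappa>1$, then for some $j<J$ there is a subspace of $X_j$ of dimension at least $\kappa/(2M)$ on which $\|A_jx\|\ge\|x\|/\kappa$.
\end{lem}

\begin{proof}
\textbf{Step 1: Duality.} Minimizing $\kappa^2$ subject to \eqref{eq:LMI} is a strictly feasible semidefinite program. Hence the dual problem has a solution, there is no duality gap, and complementary slackness holds \cite{VB96}. Let $(P_j)$ be optimal. Let $F_j,G_j,Z_j\ge0$ be the multipliers of the constraints $P_j\ge I$, $P_j\le\kappa^2I$ and $A_j^*P_{j+1}A_j\le P_j$, respectively. With $X_{-1}=\{0\}$ and $Z_J=0$, the optimality conditions are
\begin{gather}
Z_j+F_j=A_{j-1}Z_{j-1}A_{j-1}^*+G_j,\qquad\sum_j\tr G_j=1,\qquad\sum_j\tr F_j=\kappa^2,\label{eq:KKT}\\
(P_j-I)F_j=0,\qquad(\kappa^2I-P_j)G_j=0,\qquad(P_j-A_j^*P_{j+1}A_j)Z_j=0.\label{eq:slack}
\end{gather}
Since $\kappa>1$, the ranges of $F_j$ and $G_j$ lie in different eigenspaces of $P_j$ and are orthogonal. For $j<J$ and $x\in R_j:=\ran Z_j$, \eqref{eq:slack} gives
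\[
\|x\|^2\le\langle P_jx,x\rangle=\langle P_{j+1}A_jx,A_jx\rangle\le\kappa^2\|A_jx\|^2 .
\]
It remains to show that $\nu:=\max_j\dim R_j$ satisfies $\kappa\le2M\nu$.

\textbf{Step 2: Realization.} Let $S_j:R_j\to X_j$ be the restriction of $Z_j^{1/2}$, and put $B_j=G_j^{1/2}$, $Y_j=F_j^{1/2}$. By \eqref{eq:KKT}, the row operators $[S_j\ \ Y_j]$ and $[A_{j-1}S_{j-1}\ \ B_j]$ give the same result when multiplied on the right by their adjoints. The polar decomposition therefore yields a contraction from $R_j\oplus X_j$ to $R_{j-1}\oplus X_j$, with blocks $a_j,b_j,c_j,d_j$, such that
\[
[S_j\ \ Y_j]=[A_{j-1}S_{j-1}\ \ B_j]\begin{bmatrix}a_j&c_j\\ b_j&d_j\end{bmatrix}.
\]
Solving the recursion for $S_j$ gives
\begin{equation}\label{eq:Y}
Y_j=B_jd_j+\sum_{i<j}\Phi(j,i)B_iK_{ij},\qquad K_{ij}=b_ia_{i+1}\cdots a_{j-1}c_j .
\end{equation}
For $i\le r<j$ we have $K_{ij}=L_i^rN_j^r$, where $L_i^r=b_ia_{i+1}\cdots a_r$ and $N_j^r=a_{r+1}\cdots a_{j-1}c_j$. Contractivity gives $a_j^*a_j+b_j^*b_j\le I$ and $a_ja_j^*+c_jc_j^*\le I$. By forward and backward induction on $r$, respectively,
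\[
\sum_{i\le r}(L_i^r)^*L_i^r\le I_{R_r},\qquad\sum_{j>r}N_j^r(N_j^r)^*\le I_{R_r}.
\]
Taking traces, we see that Lemma~\ref{lem:hardy} applies to $k_{ij}=\|K_{ij}\|$, with $\alpha_i^r=\|L_i^r\|_{\HS}$ and $\beta_j^r=\|N_j^r\|_{\HS}$.

Multiply \eqref{eq:Y} on the left by $Y_j$, use $Y_jB_j=0$, take traces and sum over $j$. With \eqref{eq:KKT} we obtain
\[
\kappa^2=\sum_j\|Y_j\|_{\HS}^2\le M\sum_{i<j}\|K_{ij}\|\,\|B_i\|_{\HS}\|Y_j\|_{\HS}\le2M\nu\kappa .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:sample}
Let a chain have constant $\kappa$, and let $m$ divide $J$. Let $\kappa'$ be the constant of the sampled chain $\Phi((l+1)m,lm)$, $0\le l<J/m$. Then $\kappa'\le\kappa\le4M^3\sqrt m\,\kappa'$.
\end{lem}

\begin{proof}
The first inequality is clear. For the second, take Hilbert norms $\|\cdot\|_l$ on $X_{lm}$, with $\|x\|\le\|x\|_l\le\kappa'\|x\|$, for which the sampled maps are contractions. Fix $a=lm$, $b=a+m$ and $A=\Phi(b,a)$. Let $A^\dagger$ be the adjoint of $A$ for the new norms. For $a\le j<b$ and $x\in X_j$ put
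\[
y=\Phi(b,j)x,\qquad z=x-\Phi(j,a)A^\dagger y,\qquad
v_j(x)=\|y\|_{l+1}^2+\frac1{mM^2}\sum_{k=j}^{b-1}\|\Phi(k,j)z\|^2 ,
\]
and put $v_J=\|\cdot\|_{J/m}^2$.

Replacing $(j,x)$ by $(j+1,A_jx)$ preserves $y$ and replaces $z$ by $A_jz$. Thus $v_{j+1}(A_jx)\le v_j(x)$ if $j+1<b$. At the left endpoint,
\[
v_a(x)\le\|Ax\|_{l+1}^2+\|x-A^\dagger Ax\|_l^2
=\|x\|_l^2-\|Ax\|_{l+1}^2+\|A^\dagger Ax\|_l^2\le\|x\|_l^2 .
\]
The same bound at $b$ gives $v_b(A_{b-1}x)\le\|A_{b-1}x\|_{l+1}^2\le v_{b-1}(x)$. Finally,
\[
\|x\|\le\|z\|+M\|y\|_{l+1}\le M\sqrt{m+1}\;v_j(x)^{1/2},\qquad
v_j(x)\le\|y\|_{l+1}^2+\|z\|^2\le5M^4\kappa'^2\|x\|^2 .
\]
The resulting bounds also hold for $v_J$. So the forms $M^2(m+1)v_j$ satisfy \eqref{eq:LMI} with constant $\sqrt{5(m+1)}\,M^3\kappa'\le4M^3\sqrt m\,\kappa'$.
\end{proof}

We can now prove the time-varying form of Sz.-Nagy's theorem.

\begin{thm}\label{thm:discrete}
Let $M\ge1$, $n\ge1$ and $\theta\in(0,1)$. Let $A_j\in L(X)$, $j\ge0$, satisfy $\|A_{j-1}\cdots A_i\|\le M$ for all $j>i$, and let each $A_j$ have norm at most $\theta$ up to codimension $n$. Then there are self-adjoint $P_j\in L(X)$ satisfying \eqref{eq:LMI}, with a number $\kappa=\kappa(M,n,\theta)$.
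\end{thm}

\begin{proof}
\textbf{Step 1:} Consider a chain that satisfies the same hypotheses and has constant $\kappa$. Let $m$ be the least positive integer with $\theta^m<1/\kappa$. Appending zero spaces does not change $\kappa$, so we may assume that $m$ divides $J$.

The sampled maps have norm at most $\theta^m<1/\kappa'$ up to codimension $nm$. A subspace on which one of them is bounded below by $1/\kappa'$ therefore has dimension at most $nm$. Lemma~\ref{lem:dual} gives $\kappa'\le2Mnm$, which is also true if $\kappa'=1$. By Lemma~\ref{lem:sample},
\[
\kappa\le8nM^4m^{3/2}\le8nM^4\Big(1+\frac{\ln\kappa}{\ln(1/\theta)}\Big)^{3/2}.
\]
Hence $\kappa\le\kappa_*$ for a number $\kappa_*$ that depends only on $M,n,\theta$.

\textbf{Step 2:} For a finite set $S\subset X$ and an integer $J\ge1$, let $X_j$ be the span of the vectors $\Phi(j,i)x$ with $x\in S$ and $i\le j$. The restrictions $A_j:X_j\to X_{j+1}$, $j<J$, form a chain to which Step 1 applies. Extend the resulting operators by the identity on $X_j^\perp$, and use the identity for $j>J$.

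This gives a net, indexed by $(S,J)$, in a countable product of copies of $\{P:I\le P\le\kappa_*^2I\}$. The product is compact for the weak operator topology. For fixed $j$ and $x$, the inequality $\langle P_{j+1}A_jx,A_jx\rangle\le\langle P_jx,x\rangle$ holds as soon as $x\in S$ and $J>j$. It therefore holds for every cluster point.
\end{proof}

\section{Lyapunov criteria for uniformly stable evolution families}\label{sec:criteria}

\subsection{Non-coercive Lyapunov functions}

Theorem~\ref{thm:discrete} gives a substitute for the missing spectral splitting. It consists of splittings that are invariant on consecutive intervals. At each junction, both adjacent splittings are orthogonal for the same norm.

\begin{lem}\label{lem:split}
Let $W$ be uniformly stable and uniformly quasi-compact, with constants $M,T,\theta,n$, and let $\kappa=\kappa(M,n,\theta)$. Let $k$ be any positive integer with $\kappa\theta^{2k}\le\frac12$, and put $L=2kT$, $t_j=jL$. Then there are Hilbert norms with $\|x\|\le\|x\|_j\le\kappa\|x\|$, and strongly continuous projections $\Pi_j(t)$, $t\in[t_j,t_{j+1}]$, of rank at most $2nk$, such that:
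\begin{enumerate}
\item[(a)] $\Pi_j(t)W(t,s)=W(t,s)\Pi_j(s)$ for $t_j\le s\le t\le t_{j+1}$;
\item[(b)] $\Pi_j(t_j)$ is orthogonal for $\|\cdot\|_j$, and $\Pi_j(t_{j+1})$ is orthogonal for $\|\cdot\|_{j+1}$;
\item[(c)] $\|W(t_{j+1},t_j)x\|_{j+1}$ is at most $\|x\|_j$ for all $x$, and at most $\frac12\|x\|_j$ for $x\in\ker\Pi_j(t_j)$;
\item[(d)] $\|\Pi_j(t)x\|\le2M\|\Pi_j(t_{j+1})W(t_{j+1},t)x\|_{j+1}\le2\kappa M^2\|x\|$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:discrete} to the operators $W((i+1)T,iT)$ and keep the norms that belong to the times $t_j$. Then $A=W(t_{j+1},t_j)$ is a contraction from $\|\cdot\|_j$ to $\|\cdot\|_{j+1}$. For these norms, $A$ has norm at most $\kappa\theta^{2k}\le\frac12$ up to codimension $2nk$.

Let $A^\dagger$ be the corresponding adjoint and $E$ the spectral projection of $A^\dagger A$ for $(\frac14,1]$. Nonzero vectors in $\ran E$ satisfy $\|Ax\|_{j+1}>\frac12\|x\|_j$, so $E$ has rank at most $2nk$. On $\ker E$ we have $\|Ax\|_{j+1}\le\frac12\|x\|_j$.

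Let $E'$ be the $\|\cdot\|_{j+1}$-orthogonal projection onto $A\ran E$. Since $E$ commutes with $A^\dagger A$, the spaces $A\ran E$ and $A\ker E$ are orthogonal, so $AE=E'A$. The operator $G=(A|_{\ran E})^{-1}E'$ satisfies
\[
GA=E,\qquad AG=E',\qquad GAG=G,\qquad\|Gy\|_j\le2\|E'y\|_{j+1}.
\]
Put $\Pi_j(t)=W(t,t_j)GW(t_{j+1},t)$. It is a projection because $GAG=G$, and it equals $E$ at $t_j$ and $E'$ at $t_{j+1}$. Properties (a)--(d) follow.
\end{proof}

\begin{thm}\label{thm:datko}
For a uniformly stable evolution family $W$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $W$ is uniformly quasi-compact.
\item[(ii)] There are a finite-rank projection family $\Pi$ and $c>0$ such that
\begin{equation}\label{eq:datkomod}
\int_t^\infty\|(I-\Pi(\tau))W(\tau,t)x\|^2\,d\tau\le c\|x\|^2,\qquad t\ge0,\ x\in X .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(i) $\Rightarrow$ (ii). Use Lemma~\ref{lem:split} and put $\Pi=\Pi_j$ on $[t_j,t_{j+1})$. Let $x(\tau)=W(\tau,t)x$ and $z(\tau)=(I-\Pi(\tau))x(\tau)$. For $t_j\ge t$, properties (a)--(c) give
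\[
\int_{t_j}^{t_{j+1}}\|z(\tau)\|^2d\tau\le LM^2\|z(t_j)\|_j^2\le\tfrac43LM^2\big(\|x(t_j)\|_j^2-\|x(t_{j+1})\|_{j+1}^2\big).
\]
The sum over these $j$ is at most $\frac43LM^4\kappa^2\|x\|^2$. The remaining interval has length at most $L$ and is handled by (d).

(ii) $\Rightarrow$ (i). Let $N$ and $p$ bound the rank and the norm of $\Pi(\tau)$, and put $T=16M^2c$. The nonnegative form
\[
g_t(x)=\frac1T\int_t^{t+T}\|\Pi(\tau)W(\tau,t)x\|^2d\tau
\]
has trace at most $Np^2M^2$. Hence $g_t(x)\le\|x\|^2/(16M^2)$ on a subspace of codimension at most $16Np^2M^4$. On this subspace,
\[
\|W(t+T,t)x\|^2\le\frac{M^2}T\int_t^{t+T}\|W(\tau,t)x\|^2d\tau\le2M^2\Big(\frac cT\|x\|^2+g_t(x)\Big)\le\tfrac14\|x\|^2 .\qedhere
\]
\end{proof}

For $\Pi=0$, condition \eqref{eq:datkomod} is Datko's criterion. In general it implies that the distance of every solution from $\ran\Pi(\tau)$ is square integrable in $\tau$.

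\subsection{Coercive Lyapunov functions}

We will correct an energy that dissipates up to finitely many sampled measurements.

\begin{dfn}
A coercive quadratic function $Q$ is a \emph{G\aa rding function} for $W$ if there are $\delta,h>0$, an integer $n_0$ and a bounded sequence $C_i\in L(X,\R^{n_0})$ such that, for all $x\in X$ and $i\ge1$,
\begin{equation}\label{eq:garding}
\dot Q(t,x)\le-\delta\|x\|^2+|C_iW(ih,t)x|^2,\qquad t\in[(i-1)h,ih).
\end{equation}
\end{dfn}

Inequality \eqref{eq:garding} does not imply stability. The next theorem is the main result.

\begin{thm}\label{thm:main}
For an evolution family $W$ on a Hilbert space, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $W$ is uniformly stable, is uniformly quasi-compact and obeys an energy estimate.
\item[(ii)] $W$ is uniformly stable and has a G\aa rding function.
\item[(iii)] There are a coercive quadratic function $V$, a finite-rank projection family $\Pi$ and $\varepsilon>0$ such that
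\begin{equation}\label{eq:main}
\dot V(t,x)\le-\varepsilon\|x-\Pi(t)x\|^2,\qquad t\ge0,\ x\in X .
\end{equation}
\end{enumerate}
If they hold and $Q$ is any G\aa rding function for $W$, then $V$ can be chosen so that $V-Q$ has bounded rank.
\end{thm}

\begin{proof}
(iii) $\Rightarrow$ (i). The function $V$ is coercive and nonincreasing along solutions. This gives uniform stability and the energy estimate. Integrating \eqref{eq:main} gives \eqref{eq:datkomod}, so Theorem~\ref{thm:datko} applies.

(i) $\Rightarrow$ (ii). Choose $k$ with $2M^4\theta^{2k}\le\frac12$, and put $h=kT$ and
\[
Q(t,x)=Q_0(t,x)+2(\omega+1)\int_t^{t+2h}\|W(\tau,t)x\|^2d\tau .
\]
The operator $W((i+1)h,ih)$ has norm at most $\theta^k$ on the kernel of an orthogonal projection $\Gamma_i$ of rank at most $nk$. For $t\in[(i-1)h,ih)$ we have $(i+1)h\le t+2h$, and so
\[
\|W(t+2h,t)x\|\le M^2\theta^k\|x\|+M^2\|\Gamma_iW(ih,t)x\|.
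\]
Consequently,
\begin{align*}
\dot Q(t,x)&\le\omega\|x\|^2+2(\omega+1)\big(\|W(t+2h,t)x\|^2-\|x\|^2\big)\\
&\le-\|x\|^2+4(\omega+1)M^4\|\Gamma_iW(ih,t)x\|^2 .
\end{align*}

(ii) $\Rightarrow$ (iii). Let $Q$ satisfy \eqref{eq:garding} and $Q(t,x)\le q\|x\|^2$. Put $C(t)=C_iW(ih,t)$ on $[(i-1)h,ih)$, and $\gamma=\sup_t\|C(t)\|$. Along any solution, $C(t)x(t)$ is constant on each of these intervals.

\textbf{Step 1: Choice of constants.} The condition that $C(\tau)W(\tau,t)x=0$ for all $\tau\in[t,t+T]$ defines a subspace of codimension at most $n_0(T/h+2)$. On it, integration of \eqref{eq:garding} gives
\[
\|W(t+T,t)x\|^2\le\frac{M^2}T\int_t^{t+T}\|W(\tau,t)x\|^2d\tau\le\frac{M^2q}{\delta T}\|x\|^2 .
\]
Hence $W$ is uniformly quasi-compact. Fix its constants $T,\theta,n$, and let $\kappa=\kappa(M,n,\theta)$. Put $L=2kT$ and $\Lambda=2(q+\gamma^2M^2L)$, where $k$ is so large that
\begin{equation}\label{eq:k}
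\kappa\theta^{2k}\le\frac12,\qquad\frac{\Lambda}{kT}\,\kappa^2M^2\theta^{2k}\le\frac\delta2 .
\end{equation}
This is possible because $\kappa$ does not depend on $k$. Apply Lemma~\ref{lem:split} with this $k$. All constants below are independent of $j$.

Fix $[a,b]=[t_j,t_{j+1}]$. The operator $W(b,a+kT)$ has norm at most $\theta^k$ on a subspace $Y$ of codimension at most $nk$. Let $\Gamma_j$ now denote the $\|\cdot\|_{j+1}$-orthogonal projection onto $W(b,a+kT)Y^\perp$. It has rank at most $nk$, and
\begin{equation}\label{eq:tail}
\|(I-\Gamma_j)W(b,t)w\|_{j+1}\le\kappa M\theta^k\|w\|,\qquad t\in[a,a+kT],\ w\in X .
\end{equation}

\textbf{Step 2: A function on one interval.} For $t\in[a,b]$ and $x\in X$ put
\[
z=x-\Pi_j(t)x,\qquad y=W(b,t)x,\qquad y_1=\Pi_j(b)y,\qquad y_2=y-y_1=W(b,t)z ,
\]
and define
\[
U_j(t,x)=\Lambda\|y_1\|_{j+1}^2+\Lambda\|\Gamma_jy_2\|_{j+1}^2+Q(t,z)+\int_t^b|C(\tau)W(\tau,t)z|^2d\tau .
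\]
This function is continuous. By Lemma~\ref{lem:split}(d) we have $\|x\|\le\|z\|+2M\|y_1\|_{j+1}$, so there are $c_1,c_2>0$ with
\begin{equation}\label{eq:Ubounds}
c_1\|x\|^2\le U_j(t,x)\le c_2\|x\|^2 .
\end{equation}
Along a solution, $y_1$ and $y_2$ are constant and $z$ is itself a solution. Thus \eqref{eq:garding} gives
\begin{equation}\label{eq:Udot}
\dot U_j(t,x)\le-\delta\|z\|^2,\qquad t\in[a,b).
\end{equation}
At $t=a$, Lemma~\ref{lem:split}(b),(c) and the choice of $\Lambda$ give
\begin{equation}\label{eq:Ua}
U_j(a,x)\le\Lambda\|\Pi_j(a)x\|_j^2+\tfrac14\Lambda\|z\|_j^2+\tfrac12\Lambda\|z\|^2\le\Lambda\|x\|_j^2 .
\end{equation}

The forms $U_j(t,\cdot)-Q(t,\cdot)$ have bounded rank. Indeed, the first two terms of $U_j$ have rank at most $2nk$ and $nk$. The form $x\mapsto Q(t,z)-Q(t,x)$ has rank at most $4nk$. The integral has rank at most $n_0(L/h+2)$.

\textbf{Step 3: Removing the jumps.} Let $D_j=U_{j+1}(b,\cdot)-U_j(b,\cdot)$. This form has bounded rank, since both terms differ from $Q(b,\cdot)$ by such a form. Inequality \eqref{eq:Ua} for the next interval shows that
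\begin{equation}\label{eq:D}
D_j(y)\le\Lambda\big(\|y\|_{j+1}^2-\|y_1\|_{j+1}^2-\|\Gamma_jy_2\|_{j+1}^2\big)=\Lambda\|(I-\Gamma_j)y_2\|_{j+1}^2 .
\end{equation}
Define
\[
V(t,x)=U_j(t,x)+\min\Big\{1,\frac{t-a}{kT}\Big\}\,D_j(W(b,t)x),\qquad t\in[a,b].
\]
Then $V(a,\cdot)=U_j(a,\cdot)$ and $V(b,\cdot)=U_{j+1}(b,\cdot)$. So the pieces join to a quadratic function on $\R_+\times X$, and $V-Q$ has bounded rank.

On $[a+kT,b)$ we have $\dot V=\dot U_j$. On $[a,a+kT)$, inequalities \eqref{eq:Udot}, \eqref{eq:D}, \eqref{eq:tail} and \eqref{eq:k} give
\[
\dot V(t,x)\le-\delta\|z\|^2+\frac{\Lambda}{kT}\,\kappa^2M^2\theta^{2k}\|z\|^2\le-\frac\delta2\|z\|^2 .
\]
This proves \eqref{eq:main}, with $\Pi=\Pi_j$ on $[t_j,t_{j+1})$.

\textbf{Step 4: Coercivity.} Since $V$ is nonincreasing along solutions, $V(t,x)\ge V(b,y)\ge c_1\|y\|^2$. By \eqref{eq:Ubounds} we also have $V(t,x)\ge c_1\|x\|^2-c_2\|y\|^2$. Together these give $(1+c_2/c_1)V(t,x)\ge c_1\|x\|^2$.
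\end{proof}

\begin{rem}
For semigroups, Oliva-Maza and Tomilov \cite{OT25} separate similarity to a contraction semigroup into a condition at small times and a condition on one operator of the semigroup. The energy estimate and Theorem~\ref{thm:discrete} play these two roles here.
\end{rem}

\section{Lyapunov methods for ISS and integral ISS under saturation}\label{sec:sat}

Let $B\in C(\R_+,L(\R^m,X))$ be bounded. Let $\sigma:\R^m\to\R^m$ truncate each coordinate to $[-1,1]$. A \emph{feedback} is a bounded, strongly continuous map $F:\R_+\to L(X,\R^m)$. Consider
\begin{equation}\label{eq:sat}
\dot x=A(t)x+B(t)\sigma\big(F(t)x+u_1(t)\big)+u_2(t),\qquad x(t_0)=x_0 .
\end{equation}
Here $u=(u_1,u_2)\in PC(\R_+,\R^m\times X)$ and $\|u(t)\|=|u_1(t)|+\|u_2(t)\|$. The nonlinearity is globally Lipschitz in $x$, so mild solutions are unique and exist for all $t\ge t_0$.

System \eqref{eq:sat} is \emph{iISS} if there are $\beta\in\mathcal{KL}$, $\alpha\in\mathcal K_\infty$ and $\chi\in\mathcal K$ such that all solutions satisfy
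\[
\|x(t)\|\le\beta(\|x_0\|,t-t_0)+\alpha\Big(\int_{t_0}^t\chi(\|u(\tau)\|)\,d\tau\Big),\qquad t\ge t_0\ge0 .
\]
It is \emph{ISS with gain} $\gamma\in\mathcal K$ if the last term can be replaced by $\gamma(\|u\|_\infty)$.

For each feedback $F$, the equation $\dot x=(A+BF)x$ defines an evolution family, and its forced solutions are given by \eqref{eq:mild} for that family \cite[Section VI.9]{EN00}. The pair $(W,B)$ is \emph{stabilizable} if this family is uniformly exponentially stable for some $F$.

We use two direct Lyapunov theorems \cite[Theorem 2.6; Theorem 2.4 and its proof]{HMWDH}. Let $Z$ be continuous with $\alpha_1(\|x\|)\le Z(t,x)\le\alpha_2(\|x\|)$, where $\alpha_1,\alpha_2\in\mathcal K_\infty$. Let $\eta$ be positive definite and $\chi\in\mathcal K$.
\begin{itemize}
\item If $D^+Z\le-\eta(\|x\|)+\chi(\|u(t)\|)$ along solutions, then the system is iISS.
\item If $D^+Z\le-\eta(Z)$ whenever $\|x\|\ge\chi(\|u\|_\infty)$, then it is ISS with gain $\alpha_1^{-1}\circ\alpha_2\circ\chi$.
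\end{itemize}

\begin{thm}\label{thm:sat}
Let $W$ satisfy the equivalent conditions of Theorem~\ref{thm:main}, and let $V(t,x)=\langle P(t)x,x\rangle$ be as in \eqref{eq:main}. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $(W,B)$ is stabilizable.
\item[(ii)] System \eqref{eq:sat} is iISS for some feedback $F$.
\item[(iii)] For $F=-B^*P$, system \eqref{eq:sat} is iISS, and there are $\beta\in\mathcal{KL}$ and $c,\rho>0$ such that
\[
\|x(t)\|\le\beta(\|x_0\|,t-t_0)+c\|u\|_\infty,\qquad t\ge t_0\ge0,
\]
for all $x_0\in X$ and all inputs with $\|u_2\|_\infty\le\rho$.
\end{enumerate}
\end{thm}

\begin{proof}
The coordinates $\langle P(t)x,B(t)e_i\rangle$ of $B(t)^*P(t)x$ are continuous in $t$. So $-B^*P$ is a feedback, and (iii) implies (ii).

(ii) $\Rightarrow$ (i). For $u=0$ and $\|x_0\|=r$ with $r$ small, the saturation is never active. The linear closed loop therefore has norm at most $\beta(r,t-t_0)/r$, which implies uniform exponential stability.

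(i) $\Rightarrow$ (iii). Let $W_c$ be the evolution family of $A-BB^*P$, and write $y=B^*Px$.

\textbf{Step 1: $W_c$ is uniformly exponentially stable.} Along solutions of $\dot x=(A-BB^*P)x+Bv$, Lemma~\ref{lem:force} gives
\[
D^+V\le-2|y|^2+2\langle y,v\rangle\le\tfrac12|v|^2 .
\]
By coercivity there is $c_1$ such that, for piecewise continuous $v$,
\begin{equation}\label{eq:adm}
\|W_c(t,s)\|\le c_1,\qquad\Big\|\int_s^tW_c(t,\tau)B(\tau)v(\tau)\,d\tau\Big\|\le c_1\|v\|_{L^2(s,t)} .
\end{equation}
Let $F_0$ be a stabilizing feedback, with closed-loop bound $M_0e^{-\mu(t-s)}$. Fix $s$, $x$, $\ell>0$ and an integer $N\ge1$, and put $s_i=s+i\ell$. Let $\zeta_i$ solve $\dot\zeta=(A+BF_0)\zeta$ with $\zeta_i(s_i)=W_c(s_i,s)x$. Put $v=(F_0+B^*P)\zeta_i$ on $[s_i,s_{i+1})$. Then $\|v\|_{L^2(s_i,s_{i+1})}\le c_2\|x\|$, with $c_2$ independent of $s,i,\ell$. For $0\le i<N$, variation of constants gives
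\[
W_c(s_N,s)x=W_c(s_N,s_{i+1})\zeta_i(s_{i+1})-\int_{s_i}^{s_{i+1}}W_c(s_N,\tau)B(\tau)v(\tau)\,d\tau .
\]
Average these $N$ identities and use \eqref{eq:adm}. This yields
\[
\|W_c(s+N\ell,s)\|\le c_1^2M_0e^{-\mu\ell}+c_1c_2N^{-1/2}.
\]
For large $\ell$ and $N$ the right side is at most $\frac12$, which proves the claim.

\textbf{Step 2: A strict Lyapunov function.} Following \cite{HMWDH}, put $V_1(t,x)=\int_t^\infty\|W_c(\tau,t)x\|^2d\tau$. It is a quadratic function with Lie derivative $-\|x\|^2$ along $W_c$. Put $w=y-u_1$ and $\psi=\langle w,\sigma(w)\rangle$, so that $|w-\sigma(w)|\le\psi$. Equation \eqref{eq:sat} reads
\[
\dot x=Ax-B\sigma(w)+u_2=(A-BB^*P)x+B\big(w-\sigma(w)+u_1\big)+u_2 .
\]
Since $|\sigma|\le\sqrt m$, we have $\langle y,\sigma(w)\rangle\ge\psi-\sqrt m\,|u_1|$. Since $\sigma$ is $1$-Lipschitz and $\langle y,\sigma(y)\rangle\ge0$, we also have $\langle y,\sigma(w)\rangle\ge-|y||u_1|$. Lemma~\ref{lem:force}, applied to $W_c$ and to $W$, gives a constant $c_3$ with
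\begin{align*}
D^+V_1&\le-\|x\|^2+c_3\|x\|\big(\psi+\|u(t)\|\big),\\
D^+V&\le\min\Big\{c_3\|x\|\|u(t)\|,\ -2\psi+c_3\big(|u_1(t)|+\|x\|\|u_2(t)\|\big)\Big\}.
\end{align*}
We absorb $c_3\|x\|\psi$ by a cubic term, a device from \cite{LCS96}. Choose $c_4$ with $3c_4V^{1/2}\ge c_3\|x\|$, and put $Z=V_1+V+c_4V^{3/2}$. Then $Z$ lies between two positive multiples of $\|x\|^2+\|x\|^3$. Using the first bound on $D^+V$ for the term $V$ and the second for $V^{3/2}$, we find $c_5$ with
\begin{equation}\label{eq:Z}
D^+Z\le-\|x\|^2+c_5\|x\|\|u(t)\|+c_5\|x\|^2\|u_2(t)\| .
\end{equation}
Hence, for some $c_6$,
\[
D^+\ln(1+Z)\le-\frac{\|x\|^2}{1+c_6(\|x\|^2+\|x\|^3)}+c_6\|u(t)\|,
\]
and \eqref{eq:sat} is iISS.

Finally, put $\rho=1/(2c_5)$ and replace $u_2(t)$ in \eqref{eq:sat} by its radial retraction onto the ball of radius $\rho$. This does not affect inputs with $\|u_2\|_\infty\le\rho$. For the modified system, \eqref{eq:Z} gives $D^+Z\le-\frac14\|x\|^2$ whenever $\|x\|\ge4c_5\|u\|_\infty$, so it is ISS. The gain is at most linear, because $\alpha_1$ and $\alpha_2$ are both multiples of $r^2+r^3$.
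\end{proof}

\section{Examples}\label{sec:ex}

Let $\lambda\in PC(\R_+,\R)$ be a rate, which may change sign. We characterize the estimate
\begin{equation}\label{eq:rate}
\|W(t,s)\|\le M\exp\Big(-\int_s^t\lambda(\tau)\,d\tau\Big)\quad\text{for some $M$ and all }t\ge s\ge0 .
\end{equation}

\begin{lem}\label{lem:rate}
Suppose that a coercive quadratic function $Q$, an operator $C\in L(X,\R^{n_0})$ and $\delta>0$ satisfy, for all $t$ and $x$,
\[
\dot Q(t,x)+2\lambda(t)Q(t,x)\le-\delta\|x\|^2+|Cx|^2,
\]
and that $\|CW(t,s)-C\|\to0$ uniformly as $t-s\to0$. Then \eqref{eq:rate} holds if and only if there is a coercive quadratic function $V$ such that $\dot V\le-2\lambda(t)V$ and $V-Q$ has bounded rank. If \eqref{eq:rate} holds and $\lambda=0$, then $W$ satisfies the conditions of Theorem~\ref{thm:main}.
\end{lem}

\begin{proof}
Estimate \eqref{eq:rate} says that $W_\lambda(t,s)=\exp(\int_s^t\lambda)W(t,s)$ is uniformly stable. The Lie derivative of a quadratic function $V$ along $W_\lambda$ is $\dot V+2\lambda V$. Choose $h$ such that $\|CW_\lambda(t,s)-C\|^2\le\delta/4$ for $t-s\le h$. Then
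\[
|Cx|^2\le2|CW_\lambda(ih,t)x|^2+\tfrac\delta2\|x\|^2,\qquad t\in[(i-1)h,ih).
\]
So $Q$ is a G\aa rding function for $W_\lambda$. If \eqref{eq:rate} holds, Theorem~\ref{thm:main} provides $V$. The converse follows by integration.
\end{proof}

\subsection{Parabolic equations}\label{sec:parabolic}

Let a Hilbert space $H$ be densely and compactly embedded in $X$. Let $\mathfrak a(t;\cdot,\cdot)$ be bilinear forms on $H$, measurable in $t$, such that for some $c,\alpha,\omega>0$,
\[
|\mathfrak a(t;x,y)|\le c\|x\|_H\|y\|_H,\qquad\mathfrak a(t;x,x)\ge\alpha\|x\|_H^2-\omega\|x\|^2 .
\]
By Lions' theorem \cite[Chapter XVIII]{DL92}, the equations $\frac d{dt}\langle x,y\rangle=-\mathfrak a(t;x,y)$, $y\in H$, define an evolution family $W$ on $X$. Along its solutions $\|x\|^2$ is absolutely continuous, with $\frac d{dt}\|x\|^2=-2\mathfrak a(t;x,x)$ almost everywhere.

This setting includes uniformly parabolic reaction--advection--diffusion systems in divergence form on bounded domains of any dimension, with Dirichlet conditions and bounded measurable coefficients depending on time and space. It also includes the clamped linear Kuramoto--Sivashinsky equation with such an anti-diffusion coefficient.

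\begin{prop}
In this setting, \eqref{eq:rate} holds if and only if $\dot V\le-2\lambda(t)V$ for a coercive quadratic function
\[
V(t,x)=\|x\|^2+\langle K(t)x,x\rangle,\qquad\sup_{t\ge0}\operatorname{rank}K(t)<\infty .
\]
If $W$ is uniformly stable, then \eqref{eq:datkomod} holds and Theorem~\ref{thm:sat} applies.
\end{prop}

\begin{proof}
Put $Q=\|x\|^2$ and $\mu=\omega+\|\lambda\|_\infty+1$. The scalar product of $H$ defines a self-adjoint operator in $X$ with compact resolvent. Let $\Gamma$ be the orthogonal projection onto the span of its first eigenvectors, so many that $\alpha\|x\|_H^2\ge\mu\|x-\Gamma x\|^2$ on $H$. Then
\[
\dot Q+2\lambda Q\le-2\|x\|^2+2\mu\|\Gamma x\|^2 .
\]
This holds almost everywhere along solutions, and hence everywhere for the Dini derivative, by integration. For $y\in H$ and $0\le t-s\le1$, the energy identity gives
\[
|\langle x(t)-x(s),y\rangle|\le c\|y\|_H\sqrt{t-s}\,\Big(\int_s^t\|x(\tau)\|_H^2\,d\tau\Big)^{1/2}\le c'\|y\|_H\sqrt{t-s}\,\|x(s)\| .
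\]
Since $\ran\Gamma$ is a finite-dimensional subspace of $H$, Lemma~\ref{lem:rate} applies with $C=\sqrt{2\mu}\,\Gamma$.
\end{proof}

\subsection{Delay equations}

Let $a_0,a_1$ be measurable $d\times d$ matrix functions with norms at most $a$. The equation
\[
\dot\zeta(t)=a_0(t)\zeta(t)+a_1(t)\zeta(t-1)
\]
defines an evolution family $W$ on $X=\R^d\times L^2(-1,0;\R^d)$, with state $x(t)=(\zeta(t),\zeta(t+\cdot))$ \cite{Del77}. Put $\mu=2\|\lambda\|_\infty+1$ and consider the Krasovskii functional
\[
Q(v,\varphi)=|v|^2+\int_{-1}^0e^{\mu(r+1)}|\varphi(r)|^2dr .
\]

\begin{prop}
For this equation, \eqref{eq:rate} holds if and only if $\dot V\le-2\lambda(t)V$ for a coercive quadratic function $V$ such that $V-Q$ has bounded rank. If $W$ is uniformly stable, then \eqref{eq:datkomod} holds and Theorem~\ref{thm:sat} applies.
\end{prop}

\begin{proof}
Almost everywhere, $\frac d{dt}|\zeta(t)|^2\le(2a+a^2)|\zeta(t)|^2+|\zeta(t-1)|^2$. Hence
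\[
\dot Q\le-\mu Q+(\mu+e^\mu+2a+a^2)|v|^2 .
\]
The Gronwall and Cauchy--Schwarz inequalities give $|\zeta(t)-\zeta(s)|\le c\sqrt{t-s}\,\|x(s)\|$ for $0\le t-s\le1$. So Lemma~\ref{lem:rate} applies, with $C(v,\varphi)$ a multiple of $v$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For uniformly quasi-compact evolution families with an energy estimate, uniform stability can always be certified by a coercive quadratic Lyapunov function. For the parabolic and delay equations above, a finite-rank correction of the standard energy suffices, and it certifies every valid decay rate.

The construction uses a compactness argument, so $P(t)$ may depend on the whole past and future of the coefficients. It remains open here how to compute $P$ for structured time dependence, and whether Theorem~\ref{thm:sat} extends to saturated boundary controls.

\section*{Appendix}

\begin{exm}[No invariant splitting]\label{ex:split}
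We construct a uniformly stable parabolic system for which no subspace $Y$ of finite codimension admits $c,\mu>0$ with
\begin{equation}\label{eq:nosplit}
\|W(t,0)x\|\le ce^{-\mu(t-s)}\|W(s,0)x\|,\qquad x\in Y,\ t\ge s\ge0 .
\end{equation}
Let $X=\ell^2$ with basis $e_0,e_1,\dots$, let $A_0e_k=-ke_k$, and consider $\dot x=(A_0+R(t))x$. Each interval $[p,p+1)$ with integer $p$ is a \emph{rest} or a \emph{swap}. During a rest, $R=0$. During a swap, $R$ acts only on one plane $\operatorname{span}\{e_k,e_{k+1}\}$, on which
\[
A_0+R=\begin{bmatrix}-k-1&-\pi/2\\ \pi/2&-k-1\end{bmatrix}.
\]
Then $\|R(t)\|\le1+\pi/2$, so the system is of the type considered in Section~\ref{sec:parabolic}, and $\|W(t,s)\|\le1$. At integer times, $W(p,0)$ is a weighted permutation with nonzero weights.

For $i=1,2,\dots$ in turn, perform swaps until $W(s_i,0)e_i=\varepsilon_ie_0$ at some time $s_i$. Then rest for a time $2\ell_i$, where $\ell_i\ge i$ is an integer with $e^{-\ell_i}\le|\varepsilon_i|$.

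Let $Y$ have codimension $n$. For each $k\ge1$ it contains a nonzero $x\in\operatorname{span}\{e_k,\dots,e_{k+n}\}$. Scale $x$ so that a coordinate of largest modulus is $x_i=1$. During the $i$th rest the zeroth coordinate of the solution stays equal to $\varepsilon_i$. There are at most $n$ other nonzero coordinates, which start with modulus at most $1$ and decay at rate at least $1$. Hence
\[
\|W(s_i+\ell_i,0)x\|\le\sqrt{n+1}\,|\varepsilon_i|\le\sqrt{n+1}\,\|W(s_i+2\ell_i,0)x\| .
\]
Since $\ell_i\ge k$ and $k$ is arbitrary, this contradicts \eqref{eq:nosplit}.
\end{exm}

For the next two examples, suppose that a coercive quadratic function is nonincreasing along a semigroup $S$, so that $S(h)^*P(t+h)S(h)\le P(t)$. Then every weak operator cluster point $\bar P$ of $\frac1\tau\int_0^\tau P(t)\,dt$, as $\tau\to\infty$, is coercive and satisfies
\begin{equation}\label{eq:avg}
S(h)^*\bar PS(h)\le\bar P,\qquad h\ge0 .
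\end{equation}

\begin{exm}[The energy estimate cannot be omitted]
There are exponentially stable analytic semigroups on Hilbert spaces that are not similar to contraction semigroups; see \cite[Proposition 8]{MS23} and the references there. They are uniformly stable and uniformly quasi-compact. By \eqref{eq:avg}, no coercive quadratic function is nonincreasing along them.
\end{exm}

\begin{exm}[Quasi-compactness cannot be omitted]
This is a version of the examples of Foguel and Packel \cite{Fog64,Pac69}. Let $q$ be the indicator function of $\bigcup_{k\ge1}[4^k,4^k+1]$. On $X=L^2(0,\infty)^2$ consider
\[
\partial_tv=\partial_zv+q(z)w,\qquad\partial_tw=-\partial_zw,\qquad w(t,0)=0 .
\]
Its semigroup $S$ is a bounded perturbation of a contraction semigroup, so it obeys an energy estimate. The component $w$ is the right translate of $w_0$, and
\[
v(t,z)=v_0(z+t)+\frac12\int_0^\infty q\Big(\frac{z+z'+t}2\Big)\mathbf 1_{\{|z-z'|\le t\}}\,w_0(z')\,dz' .
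\]
The kernel is symmetric, and its integral over $z'$ is at most $\int_{(z+t)/2}^{z+t}q\le1$. Schur's test gives $\|S(t)\|\le2$.

Let $x=(0,\mathbf 1_{[0,1]})$ and $t_k=2\cdot4^k$. On $(0,4^k)$, the state $S(t_k)x$ equals $x_\infty=(v_\infty,0)$, where $v_\infty(z)$ is half the length of $\{z'\in[0,1]:z+z'\le2\}$. Hence $S(t_k)x\to x_\infty\ne0$ weakly, and $S(2)x_\infty=0$.

Suppose that a coercive $\bar P$ satisfies \eqref{eq:avg}, and put $D=\bar P-S(2)^*\bar PS(2)\ge0$. The nonincreasing function $\langle\bar PS(t)x,S(t)x\rangle$ converges, so $\langle DS(t_k)x,S(t_k)x\rangle\to0$. Weak lower semicontinuity gives $0=\langle Dx_\infty,x_\infty\rangle=\langle\bar Px_\infty,x_\infty\rangle$, a contradiction. So no coercive quadratic function is nonincreasing along $S$.
\end{exm}

\end{document}
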